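\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sx}{\mathcal{S}^{x}}
\newcommand{\Sla}{\mathcal{S}^{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}{\Phi_{F,\Sigma}}
\newcommand{\PP}{\Phi_{F,\Pi}}

\title{The reproducing kernels of linear SDE estimation:\\
a short proof by completing one square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
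\maketitle

\begin{abstract}
Two explicit kernels govern the smoothing of a finite-dimensional linear stochastic differential equation on a bounded time interval. Aubin-Frankowski and Bensoussan showed that they are the Green kernels of a Hamiltonian boundary value problem, and that they reproduce a space of trajectories and a space of information vectors. When the terminal weight is zero, the first is also the covariance of the smoothing error. We derive these results from a single identity. Riccati feedback turns the quadratic cost into a sum of squares, and the input representing the evaluation of a trajectory can then be written down directly. As in the original work, the coefficients satisfy only integrability conditions, the observation noise is uniformly nondegenerate, and the other covariances and the terminal weight may be singular. The proof uses no impulse response, adjoint equation with jumps, maximum principle or change of measure.
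\end{abstract}

\section{INTRODUCTION}

\textbf{Context.} A quadratic cost makes the trajectories of a linear control system into a reproducing kernel Hilbert space (RKHS) \citep{AF21,AB22b}. The paper of \citet{AB22}, called [AB] below, carries this observation over to Kalman smoothing. It gives closed forms for two Green kernels $K$ and $\Lambda$ (Theorem~2 there), identifies their RKHSs (Theorems~3 and~4), and expresses the optimal gain and the error covariance through $K$ (Corollary~2.1 and the first part of Proposition~5). Each of the three roles of $K$ has its own computation in [AB]. The boundary value problem is decoupled and solved, the reproducing property is checked on an impulse response, and the estimation problem is converted into a control problem whose state jumps.

\medskip\noindent
\textbf{Main results.} We prove all of these statements, under the assumptions of Section~\ref{sec:model}, starting from the cost. Write $x_e$ for the trajectory driven by an input $e$, and $J$ for the bilinear form of the cost. Proposition~\ref{prop:key} exhibits, for each time $t$ and vector $z$, an input $k_{t,z}$ with trajectory $K(\cdot,t|T)z$ such that
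\[
J(k_{t,z},e)=\ip{z}{x_e(t)}\qquad\text{for every input }e.
\]
Its proof is a completion of squares. The Green formulas (Theorem~\ref{thm:green}) then take one integration by parts. The RKHSs (Theorems~\ref{thm:primal} and~\ref{thm:dual}) take one orthogonality check, and so do the gain and the covariance when the terminal weight is zero (Proposition~\ref{prop:cov}). We rely only on basic facts about differential equations, Hilbert spaces and Wiener integrals. No result of [AB] is used.

\medskip\noindent
\textbf{Related work.} The statements are those of [AB] and the tools are classical; our contribution is the short route from these tools to those statements. Completing the square with a Riccati solution is the textbook treatment of the linear regulator \citep{Kalman60,Brockett70}, which \citet{Willems04} applies to filtering. Reading the feedback as an isometry is the idea behind normalized coprime representations \citep[see e.g.][]{MC10}. Realizing an RKHS as the range of a linear map, and recognizing a Green kernel from a weak formulation, are standard \citep{SS16}. The time reversal goes back to \citet{KB61}, and [AB] use it for their Theorem~4.

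On the stochastic side, the structure of the smoothing error was studied by \citet{BLP79} and \citet{BWLC86}. Our orthogonality check is the one underlying the complementary models of \citet{WD81}. \citet{HSVW05} identify the posterior covariance with a Green function for constant coefficients and nondegenerate noise. The closest recent work is \citet{Kurisaki26}, whose Theorem~3.7 obtains the formula for $K$, with zero terminal weight, as a conditional covariance. Its Lemma~3.5, proved with Girsanov's theorem, is a stochastic counterpart of our change of variables.

\medskip
Section~\ref{sec:setting} fixes the model and the kernels. Section~\ref{sec:kernels} proves the identity above and the Green formulas, and Section~\ref{sec:rkhs} deduces the RKHSs and the covariance. Section~\ref{sec:summary} compares the argument with earlier ones. The Appendix shows that the Riccati solutions exist.

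\section{THE SMOOTHING PROBLEM AND ITS TWO KERNELS}\label{sec:setting}

\subsection{MODEL AND ASSUMPTIONS}\label{sec:model}

All functions are defined on a bounded interval $[t_0,T]$. A star denotes a transpose or an adjoint, and Euclidean spaces are identified with their duals. Solutions of ordinary differential equations are absolutely continuous and satisfy the equation almost everywhere.

The state $x(t)\in\R^n$ and the observation $y(t)\in\R^m$ obey
\begin{equation}\label{eq:sde}
\begin{aligned}
dx&=(Fx+f)\,dt+G\,dw, & x(t_0)&\sim\mathcal N(x_0,\Pi_0),\\
dy&=(Hx+h)\,dt+db, & y(t_0)&=y_0.
\end{aligned}
\end{equation}
Here $w$ and $b$ are Wiener processes in $\R^d$ and $\R^m$ with covariance densities $Q(t)$ and $R(t)$, and $x(t_0),w,b$ are independent. The coefficients are deterministic and may depend on time. We assume that $F,f,h,Q,R$ and $GQG^*$ are integrable, that $H$ is square integrable, and that $R\succeq r\,\Id$ for some $r>0$. This covers the setting of [AB], where the integrability of $GQG^*$ is implicit, being necessary for $\int G\,dw$ to exist. We also fix a terminal weight $\Sigma_T\succeq0$. With $B=GQ^{1/2}$ and $C=R^{-1/2}H$ we have
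\begin{equation}\label{eq:A}
F\in L^1,\qquad B,C\in L^2,\qquad \Pi_0,\Sigma_T\text{ symmetric positive semidefinite}.\tag{A}
\end{equation}
Up to and including Theorem~\ref{thm:primal}, the data $(F,B,C,\Pi_0,\Sigma_T)$ are arbitrary subject to \eqref{eq:A}.

\subsection{BOUNDARY VALUE PROBLEM AND RICCATI EQUATIONS}

Given sources $l_\mu,l_\nu\in L^1(t_0,T;\R^n)$, the Hamiltonian system of the smoothing problem is
\begin{equation}\label{eq:bvp}
\begin{aligned}
\dot\mu&=F\mu-BB^*\nu+l_\mu, & \mu(t_0)&=-\Pi_0\nu(t_0),\\
-\dot\nu&=F^*\nu+C^*C\mu-l_\nu, & \nu(T)&=\Sigma_T\mu(T).
\end{aligned}
\end{equation}
The Riccati equations
\begin{align}
-\dot\Sigma&=\Sigma F+F^*\Sigma-\Sigma BB^*\Sigma+C^*C, & \Sigma(T)&=\Sigma_T,\label{eq:ricS}\\
\dot\Pi&=F\Pi+\Pi F^*-\Pi C^*C\Pi+BB^*, & \Pi(t_0)&=\Pi_0\label{eq:ricP}
\end{align}
have unique solutions on $[t_0,T]$, which are symmetric positive semidefinite (Lemma~\ref{lem:ric}). Let $\Phi_F$, $\PS$ and $\PP$ be the transition matrices of $F$, $F-BB^*\Sigma$ and $F-\Pi C^*C$. The matrices
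\[
M=\Id+\Pi_0^{1/2}\Sigma(t_0)\Pi_0^{1/2},\qquad N=\Id+\Sigma_T^{1/2}\Pi(T)\Sigma_T^{1/2}
\]
are positive definite. The kernels of [AB] are
\begin{align}
K(s,t|T)&=\PS(s,t_0)\Pi_0^{1/2}M^{-1}\Pi_0^{1/2}\PS^*(t,t_0)\notag\\
&\qquad+\int_{t_0}^{\min(s,t)}\PS(s,\tau)B(\tau)B^*(\tau)\PS^*(t,\tau)\,d\tau,\label{eq:K}\\
\Lambda(s,t|T)&=\PP^*(T,s)\Sigma_T^{1/2}N^{-1}\Sigma_T^{1/2}\PP(T,t)\notag\\
&\qquad+\int_{\max(s,t)}^{T}\PP^*(\tau,s)C^*(\tau)C(\tau)\PP(\tau,t)\,d\tau.\label{eq:L}
\end{align}
Both are continuous, and exchanging $s$ and $t$ transposes them.

\subsection{REVERSING TIME}\label{sec:reverse}

Put $\check t=t_0+T-t$ and $\check\varphi(t)=\varphi(\check t)$. The \emph{reversed data} are obtained by the substitution
\[
(F,B,C,\Pi_0,\Sigma_T)\longmapsto(\check F^*,\check C^*,\check B^*,\Sigma_T,\Pi_0),
\]
which preserves \eqref{eq:A}. The chain rule gives two facts.
\begin{itemize}
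\item[(R1)] $\Pi$ solves \eqref{eq:ricP} if and only if $\check\Pi$ solves \eqref{eq:ricS} for the reversed data. For these data $\PS(s,t)$ becomes $\PP^*(\check t,\check s)$ and $M$ becomes $N$, so $K(s,t|T)$ becomes $\Lambda(\check s,\check t|T)$.
\item[(R2)] $(\mu,\nu)$ solves \eqref{eq:bvp} with sources $(l_\mu,l_\nu)$ if and only if $(\check\nu,-\check\mu)$ solves it for the reversed data with sources $(-\check l_\nu,\check l_\mu)$.
\end{itemize}
It will therefore be enough to treat $K$.

\section{THE KERNELS THROUGH RICCATI FEEDBACK}\label{sec:kernels}

\subsection{COMPLETING THE SQUARE}

An \emph{input} is an element $e=(\xi,u)$ of the Hilbert space $\cE=\R^n\times L^2(t_0,T;\R^d)$. Its \emph{trajectory} $x_e$ is the solution of
\begin{equation}\label{eq:state}
\dot x=Fx+Bu,\qquad x(t_0)=\Pi_0^{1/2}\xi.
\end{equation}
The cost is the symmetric bilinear form
\begin{equation}\label{eq:J}
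J(e',e)=\ip{e'}{e}_\cE+\ip{\Sigma_Tx_{e'}(T)}{x_e(T)}+\int_{t_0}^T\ip{Cx_{e'}}{Cx_e}\,d\tau.
\end{equation}
The linear map $e\mapsto x_e$ is bounded from $\cE$ to the continuous functions, so $J$ defines a norm equivalent to that of $\cE$.

Whenever $\dot x=Fx+Bu$, equation \eqref{eq:ricS} gives
\[
\frac{d}{d\tau}\ip{\Sigma x}{x}=\|B^*\Sigma x\|^2+2\ip{B^*\Sigma x}{u}-\|Cx\|^2 .
\]
Adding $\|u\|^2+\|Cx\|^2$ to both sides and integrating over $[t,T]$, we get
\begin{equation}\label{eq:square}
\ip{\Sigma_Tx(T)}{x(T)}+\int_t^T\big(\|u\|^2+\|Cx\|^2\big)\,d\tau
=\ip{\Sigma(t)x(t)}{x(t)}+\int_t^T\|u+B^*\Sigma x\|^2\,d\tau.
\end{equation}

\begin{prop}\label{prop:key}
Assume \eqref{eq:A}. For all $t\in[t_0,T]$ and $z\in\R^n$ there is an input $k_{t,z}$ with trajectory $K(\cdot,t|T)z$ such that
\begin{equation}\label{eq:key}
J(k_{t,z},e)=\ip{z}{x_e(t)}\qquad\text{for all }e\in\cE.
\end{equation}
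\end{prop}

\begin{proof}
Describe an input $e=(\xi,u)$ by the coordinates $(\xi,p)$, where $p=u+B^*\Sigma x_e$. Equation \eqref{eq:state} becomes $\dot x=(F-BB^*\Sigma)x+Bp$, so
\begin{equation}\label{eq:closed}
x_e(t)=\PS(t,t_0)\Pi_0^{1/2}\xi+\int_{t_0}^t\PS(t,\tau)B(\tau)p(\tau)\,d\tau.
\end{equation}
Every $(\xi,p)\in\cE$ comes from an input: define $x$ by \eqref{eq:closed} and take $u=p-B^*\Sigma x$. By \eqref{eq:square} at $t_0$ we have $J(e,e)=\ip{M\xi}{\xi}+\|p\|_{L^2}^2$, and by polarization
\begin{equation}\label{eq:flat}
J(e',e)=\ip{M\xi'}{\xi}+\int_{t_0}^T\ip{p'}{p}\,d\tau.
\end{equation}
Let $k_{t,z}$ be the input with coordinates
\[
\xi'=M^{-1}\Pi_0^{1/2}\PS^*(t,t_0)z,\qquad
p'(\tau)=\mathbf 1_{\tau\le t}\,B^*(\tau)\PS^*(t,\tau)z.
\]
For this choice \eqref{eq:flat} is the scalar product of \eqref{eq:closed} with $z$, which proves \eqref{eq:key}. Substituting $(\xi',p')$ in \eqref{eq:closed} at time $s$ gives the two terms of $K(s,t|T)z$ in \eqref{eq:K}.
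\end{proof}

\subsection{THE GREEN FORMULAS}

\begin{thm}\label{thm:green}
Assume \eqref{eq:A}. For all $l_\mu,l_\nu\in L^1(t_0,T;\R^n)$, problem \eqref{eq:bvp} has exactly one solution. For all $s\in[t_0,T]$,
\begin{align}
\mu(s)&=\int_{t_0}^TK(s,t|T)\,l_\nu(t)\,dt\qquad\text{if }l_\mu=0,\label{eq:greenK}\\
\nu(s)&=\int_{t_0}^T\Lambda(s,t|T)\,l_\mu(t)\,dt\qquad\text{if }l_\nu=0.\label{eq:greenL}
\end{align}
\end{thm}

\begin{proof}
Let $(\mu,\nu)$ be a solution with $l_\mu=0$. The first line of \eqref{eq:bvp} says that $\mu$ is the trajectory of the input $e_\nu=-(\Pi_0^{1/2}\nu(t_0),B^*\nu)$. For any input $e=(\xi,u)$, the second line gives
\[
\frac{d}{dt}\ip{\nu}{x_e}+\ip{C\mu}{Cx_e}-\ip{B^*\nu}{u}=\ip{l_\nu}{x_e}.
\]
The derivative integrates to $\ip{\Sigma_T\mu(T)}{x_e(T)}-\ip{\Pi_0^{1/2}\nu(t_0)}{\xi}$, so $J(e_\nu,e)=\int_{t_0}^T\ip{l_\nu}{x_e}\,dt$. Taking $e=k_{s,z}$ and using Proposition~\ref{prop:key}, we find
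\[
\ip{z}{\mu(s)}=J(e_\nu,k_{s,z})=\int_{t_0}^T\ip{l_\nu(t)}{K(t,s|T)z}\,dt,
\]
which is \eqref{eq:greenK}. By (R1) and (R2), \eqref{eq:greenL} is \eqref{eq:greenK} for the reversed data.

If both sources vanish, these formulas force $\mu=\nu=0$, so solutions are unique. The boundary conditions form a square linear system for $(\mu(t_0),\nu(t_0))\in\R^{2n}$, so uniqueness implies existence.
\end{proof}

Since the sources are arbitrary, any other kernels satisfying \eqref{eq:greenK} and \eqref{eq:greenL}, even for $L^2$ sources only, agree with \eqref{eq:K} and \eqref{eq:L} for each $s$ and almost every $t$.

\section{READING OFF THE RKHSs AND THE COVARIANCE}\label{sec:rkhs}

\begin{definition}
A Hilbert space $\mathcal H$ of functions $[t_0,T]\to\R^n$ is an RKHS with kernel $\mathcal K$ if, for all $t$ and $z$, the function $\mathcal K(\cdot,t)z$ lies in $\mathcal H$ and $\ip{\mathcal K(\cdot,t)z}{\varphi}_{\mathcal H}=\ip{z}{\varphi(t)}$ for all $\varphi\in\mathcal H$.
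\end{definition}

\subsection{$K$: THE SPACE OF TRAJECTORIES}

Let $\Sx=\{x_e: e\in\cE\}$, and let $Z$ be the closed subspace of inputs whose trajectory is zero. The inputs of a given trajectory form a translate of $Z$. Exactly one of them lies in $Z^\perp$, namely the one of least $\cE$-norm, which [AB] call the \emph{representative}. Their scalar product is
\[
\ip{x_{e'}}{x_e}_{\Sx}=J(e',e),\qquad e',e\in Z^\perp.
\]

\begin{thm}\label{thm:primal}
Under \eqref{eq:A}, $\Sx$ is an RKHS with kernel $K(\cdot,\cdot|T)$.
\end{thm}

\begin{proof}
By definition $\Sx$ is isometric to the closed subspace $Z^\perp$ of $\cE$ with an equivalent norm, so it is complete. For $e\in Z$, \eqref{eq:J} and \eqref{eq:key} give $\ip{k_{t,z}}{e}_\cE=J(k_{t,z},e)=0$. Thus $k_{t,z}$ is the representative of $K(\cdot,t|T)z$, and \eqref{eq:key} is the reproducing property.
\end{proof}

\subsection{$\Lambda$: THE SPACE OF INFORMATION VECTORS}

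Let $\Sla$ consist of the solutions of
\[
-\dot\lambda=F^*\lambda+H^*v,\qquad\lambda(T)=\Sigma_T^{1/2}\zeta,
\qquad\text{with }\zeta\in\R^n,\ R^{1/2}v\in L^2(t_0,T;\R^m).
\]
For the pair $(\zeta,v)$ that produces $\lambda$ with $\|\zeta\|^2+\|R^{1/2}v\|_{L^2}^2$ least, set
\[
\|\lambda\|_{\Sla}^2=\|\zeta\|^2+\int_{t_0}^T\ip{Rv}{v}\,dt
+\ip{\Pi_0\lambda(t_0)}{\lambda(t_0)}+\int_{t_0}^T\ip{GQG^*\lambda}{\lambda}\,dt.
\]

\begin{thm}\label{thm:dual}
Under the assumptions of Section~\ref{sec:model}, $\Sla$ is an RKHS with kernel $\Lambda(\cdot,\cdot|T)$.
\end{thm}

\begin{proof}
With $u=R^{1/2}v$ we have $H^*v=C^*u$ and $\ip{Rv}{v}=\|u\|^2$. Hence $\lambda\mapsto\check\lambda$ is an isometry from $\Sla$ onto the space $\Sx$ of the reversed data. Apply Theorem~\ref{thm:primal} and (R1).
\end{proof}

\begin{remark}[Regularity in the two spaces]
In [AB] both spaces are written as subsets of $H^1$, and $v$ is taken in $L^2$. This agrees with our definitions when, for instance, the coefficients are bounded. In general $H^1$ must be read as ``absolutely continuous''. Indeed, for $n=1$, $t_0=0$, $F(t)=1/(2\sqrt t)$, $B=C=0$, $\Pi_0=1$ and $\Sigma_T=0$, the function $K(s,0|T)=\exp\sqrt s$ is not in $H^1$. Likewise $R^{1/2}v\in L^2$ is the condition for the cost of $v$ to be finite. A kernel determines its RKHS, so the literal statements of [AB] coincide with ours whenever they hold.
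\end{remark}

\subsection{$K$: THE COVARIANCE OF THE SMOOTHING ERROR}

We return to \eqref{eq:sde} and put $\tilde x=x-\bE x$ and $\tilde y=y-\bE y$. A \emph{gain} is a deterministic $n\times m$ matrix function $S$ with $SR^{1/2}\in L^2$. It defines the unbiased estimate $\bE x(s)+\int_{t_0}^TS\,d\tilde y$ of $x(s)$.

\begin{prop}\label{prop:cov}
Under the assumptions of Section~\ref{sec:model}, let $\Sigma_T=0$ and define
\[
\hat S_s(t)=K(s,t|T)H^*(t)R^{-1}(t),\qquad
\epsilon(s)=\tilde x(s)-\int_{t_0}^T\hat S_s(t)\,d\tilde y(t).
\]
Then the process $\epsilon$ is independent of $y$, and $\bE[\epsilon(s)\epsilon(t)^*]=K(s,t|T)$. The estimate with gain $\hat S_s$ is the conditional expectation of $x(s)$ given $(y(t))_{t\in[t_0,T]}$. Up to null sets, $\hat S_s$ is the unique gain whose error covariance is least in the order of symmetric matrices.
\end{prop}

\begin{proof}
Only the law of $(x,y)$ matters. We may thus assume that $\tilde x(t_0)=\Pi_0^{1/2}\eta$, $dw=Q^{1/2}d\omega$ and $db=R^{1/2}d\beta$, where the standard normal vector $\eta$ and the standard Wiener processes $\omega,\beta$ are independent. For $e=(\xi,u)\in\cE$ and $g\in L^2(t_0,T;\R^m)$, let
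\[
W(e)=\ip{\xi}{\eta}+\int_{t_0}^T\ip{u}{d\omega},\qquad
V(g)=\int_{t_0}^T\ip{g}{d\beta},\qquad
Y(g)=\int_{t_0}^T\ip{R^{-1/2}g}{d\tilde y}.
\]
The maps $W$ and $V$ are linear isometries onto independent spaces of centered Gaussian variables. The $Y(g)$ are integrals of deterministic functions against $\tilde y$ and include the coordinates of every $\tilde y(t)$. They therefore generate the same $\sigma$-algebra as $y$, up to null sets.

Define bounded operators on $\cE$ by $X_te=x_e(t)\in\R^n$ and $Oe=Cx_e\in L^2$. Variation of constants in \eqref{eq:state} and in \eqref{eq:sde} gives
\[
X_t^*z=\big(\Pi_0^{1/2}\Phi_F^*(t,t_0)z,\ \mathbf 1_{[t_0,t]}B^*\Phi_F^*(t,\cdot)z\big),
\qquad\ip{z}{\tilde x(t)}=W(X_t^*z).
\]
The bounded linear map $W$ commutes with the integral $O^*g=\int_{t_0}^TX_t^*C^*(t)g(t)\,dt$, so
\[
Y(g)=\int_{t_0}^T\ip{C^*g}{\tilde x}\,dt+V(g)=W(O^*g)+V(g).
\]

Now let $k=k_{s,z}$. As $\Sigma_T=0$, identity \eqref{eq:key} reads $k+O^*Ok=X_s^*z$. Also $Ok=CK(\cdot,s|T)z=R^{1/2}\hat S_s^*z$. Hence
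\begin{equation}\label{eq:error}
\ip{z}{\epsilon(s)}=W(X_s^*z)-Y(Ok)=W(k)-V(Ok).
\end{equation}
The covariance of this variable with $Y(g)$ is $\ip{k}{O^*g}_\cE-\ip{Ok}{g}_{L^2}=0$. All the variables are jointly Gaussian, so the centered process $\epsilon$ is independent of $y$. This identifies the conditional expectation. By \eqref{eq:error} and \eqref{eq:key},
\[
\bE\big[\ip{z}{\epsilon(s)}\ip{z'}{\epsilon(t)}\big]=J(k_{s,z},k_{t,z'})=\ip{z}{K(s,t|T)z'}.
\]
Finally, another gain $S$ adds to \eqref{eq:error} the independent term $Y(g)$ with $g=R^{1/2}(\hat S_s-S)^*z$. Its variance $\|O^*g\|_\cE^2+\|g\|_{L^2}^2$ vanishes for all $z$ only if $S=\hat S_s$ almost everywhere.
\end{proof}

\section{SUMMARY AND COMPARISON}\label{sec:summary}

In the feedback coordinates $(\xi,p)$, the cost is the sum of squares \eqref{eq:flat} and evaluation is the explicit linear map \eqref{eq:closed}. The kernel $K$ is the Gram matrix of these evaluations, and $\Lambda$ is the same object for the reversed data.

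\medskip\noindent
\textbf{Comparison with earlier proofs.} Proposition~\ref{prop:key} replaces three separate computations.
\begin{itemize}
\item For the Green formulas, [AB] derive auxiliary equations for $\mu+\Pi\nu$ and $\nu-\Sigma\mu$. For each kernel they then nest two variations of constants, exchange the integrals and solve for an unknown boundary value. We never solve \eqref{eq:bvp}: we test it against $k_{s,z}$, which also shows that it is well posed.
\item For the RKHS, [AB] insert a Dirac source in \eqref{eq:bvp} and remove the jump with a further adjoint equation. They then check completeness on Cauchy sequences and verify the reproducing property by integration by parts. Here that property is \eqref{eq:key} itself. Because we work with inputs, singular $Q$ and $\Pi_0$ cost only the line showing $k_{t,z}\in Z^\perp$.
\item For the gain and the covariance, [AB] apply the maximum principle to an adjoint equation with a jump and integrate by parts on either side of it. \citet{Kurisaki26} uses the Kallianpur--Striebel formula, a time discretization, the Clark--Ocone formula and Girsanov's theorem. Here both results are read from \eqref{eq:error}.
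\end{itemize}

\noindent
\textbf{Conclusion.} The Green kernel, the reproducing kernel and the error covariance agree because each is determined by the same linear equation \eqref{eq:key}. We have not revisited the complements that [AB] draw from these results, namely the Bryson--Frazier relation, the dual optimization problems and the filter recursions.

\section*{Appendix}
\subsection*{A.1 The Riccati solutions do not blow up}

The following classical fact also follows from \eqref{eq:square}.

\begin{lem}\label{lem:ric}
Under \eqref{eq:A}, equations \eqref{eq:ricS} and \eqref{eq:ricP} have unique solutions on $[t_0,T]$, and these are symmetric positive semidefinite.
\end{lem}

\begin{proof}
The right side of \eqref{eq:ricS} is a polynomial in $\Sigma$ with integrable coefficients. By Carath\'eodory's theory \citep[Section~I.5]{Hale80}, there is a unique maximal solution backward from $T$, and it is defined on all of $[t_0,T]$ if it is bounded. It is symmetric by uniqueness, so \eqref{eq:square} holds for every $t$ in its domain. Start a trajectory at $x(t)=z$. The feedback $u=-B^*\Sigma x$ in \eqref{eq:square} shows that $\ip{\Sigma(t)z}{z}\ge0$. The choice $u=0$ and Gr\"onwall's inequality show that
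\[
\ip{\Sigma(t)z}{z}\le\big(\|\Sigma_T\|+\|C\|_{L^2}^2\big)\exp\big(2\|F\|_{L^1}\big)\|z\|^2.
\]
Thus $\Sigma$ is bounded and positive semidefinite. Applying this to the reversed data gives the claim for $\Pi$.
\end{proof}

\end{document}
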